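# Beyond Fixed Rectangles: A Central Limit Theorem for Bounded-Depth Selection from Jittered Validation Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

High-dimensional central limit theorems approximate the probability that $K$ validation errors fall in a fixed rectangle. After selection, the errors must fall in a region they have themselves chosen, an event that need not be convex. We prove a central limit theorem for every event built by $r$ layers of unions and intersections from tests of single coordinates. The $m$ loss vectors are i.i.d. and bounded, with arbitrary covariance, and each mean loss receives independent Gaussian jitter of standard deviation $\varepsilon/\sqrt m$, where $\varepsilon\le1$. The error is at most $(C\Lambda)^{2r-1/2}/(\varepsilon^2\sqrt m)$, with $\Lambda$ logarithmic in $K$, $m$ and the size of the event's description. At the cost of one layer the bound is relative for events of probability at least $e^{-\Lambda}$. The multiplier bootstrap obeys the same bounds. Nested min–max statistics need no jitter when the covariance eigenvalues are bounded below. With variances bounded below and a growth condition on $K$, we obtain intervals with asymptotically exact conditional coverage after jittered early stopping, using a covariance estimated from the same sample. A construction shows that the exponent of $\Lambda$ cannot be smaller than $r+1/2$.

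## 1 Introduction

A validation sample often decides which claim it will then be used to certify. Gaussian approximation over fixed regions says nothing about this reuse. The Bootstrap-Zoom paper (Anonymous, 2027) gives an example with two coordinates, in which each available rectangle has probability 0.90 while the sample lands in the one it chose with probability 0.81.

That paper overcomes the obstacle for one procedure by placing a fixed rectangle inside its coverage event. The argument bounds coverage from below for the validation minimizer. It does not determine the coverage or condition on the selected checkpoint, and it excludes early stopping. The underlying question remains: when thousands of correlated scores drive a decision, which of its probabilities can be computed as if the scores were Gaussian?

We answer in terms of *depth*, the number of alternations of "for all" and "there exists" that describe an event. A rectangle has depth one. Choosing a winner, stopping with patience, and falling in a rectangle chosen by such a rule all have bounded depth. Boolean circuits of bounded depth have small Fourier growth (Tal, 2017), and we show that this property can take the place of convexity.

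We make three contributions, all for i.i.d. bounded loss vectors.

- **Approximation.** For jittered scores with any covariance, Gaussian and bootstrap approximation hold uniformly over events of bounded depth, at rate $\varepsilon^{-2}m^{-1/2}$ up to logarithms and with relative error for rare events (Theorem 1). For min–max statistics, an eigenvalue bound replaces the jitter (Theorem 2).
- **Inference.** For jittered selection rules of bounded depth, including early stopping, we give an interval whose conditional coverage tends to the nominal level. This needs variances bounded below, a growth condition, and an outcome that is not too rare (Theorem 3).
- **Limits.** The exponent of the logarithm must grow linearly with depth, even for independent checkpoints (Theorem 4).

## 2 Setup and Method

### 2.1 Scores and jitter

Condition on the training data and optimizer randomness, so that the $K\ge2$ potential checkpoints are fixed. Their loss vectors $L_1,\dots,L_m\in[0,1]^K$, with $m\ge3$, are i.i.d. with mean $\mu$ and covariance $\Sigma$. Let $\hat\mu$ and $\hat\Sigma$ be the empirical mean and covariance, both with divisor $m$. Put

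$$Y=\sqrt m\,\hat\mu,\qquad S=\sqrt m(\hat\mu-\mu),\qquad Z\sim N(0,\Sigma).$$

Given the data, the Gaussian multiplier bootstrap draw is $S^*\sim N(0,\hat\Sigma)$. The *jitter* is $\varepsilon\xi$, where $0<\varepsilon\le1$ and $\xi\sim N(0,I_K)$ is independent of everything else.

### 2.2 The depth of a region

Fix an integer $s\ge1$. A *narrow test* is the indicator of a Borel condition on one coordinate of $y\in\mathbb R^K$. A *wide test* is the indicator of a Borel condition on at most $\log_2s$ coordinates. A *circuit* combines tests through AND and OR gates of unlimited fan-in, and its output is one of these gates. Its *size* counts gates and tests. Its *depth* is the largest number of gates and wide tests on a path. Negations can be moved into the tests.

Let $\mathcal A(r,s)$ be the class of regions computed with depth at most $r$ and size at most $s$. It is closed under translation. Throughout,

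$$\Lambda=\log(Ksm),\qquad \eta=e^{-\Lambda}.$$

Say that $k$ *beats* $u$ if $y_k<y_u$, with ties going to the smaller index. The event that $k$ beats all others has depth 2. *Early stopping with patience $p\ge1$* returns the first $k$ that beats all others up to index $k+p$. With indices restricted to $\{1,\dots,K\}$, it returns $k$ on

$$\bigcap_{u\le k+p,\ u\ne k}\{k\text{ beats }u\}\ \cap\ \bigcap_{v<k}\ \bigcup_{u\le v+p,\ u\neq v}\{u\text{ beats }v\},\tag{1}$$

which lies in $\mathcal A(3,K^2)$.

Regions chosen by the sample also have bounded depth. Suppose $J(y)$ takes at most $s$ values, and each set $\{J=j\}$ and each region $B_j$ lies in $\mathcal A(r,s)$. Then

$$\{y:y\in B_{J(y)}\}=\bigcup_j\big(\{J=j\}\cap B_j\big)\in\mathcal A(r+2,4s^2).\tag{2}$$

### 2.3 From a selection rule to an interval

A *depth-$r$ rule* is a partition $A_1,\dots,A_K\in\mathcal A(r,s)$ of $\mathbb R^K$. It selects $\hat k=k$ when $Y+\varepsilon\xi\in A_k$. Write $p_k(y)$ for the probability of selecting $k$ given $Y=y$. We also consider the *softmax rule*, for which $p_k(y)\propto\exp(-\sqrt\Lambda\,y_k/\varepsilon)$.

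When $\hat k=k$, put $\hat\sigma^2=\hat\Sigma_{kk}$ and $\hat c=\hat\Sigma_{\cdot k}/\hat\sigma^2$. For a candidate risk $t$, define

$$w_t(x)=\big(p_k(Y+x\hat c)+\eta\big)\exp\Big(-\frac{(Y_k+x-\sqrt m\,t)^2}{2\hat\sigma^2}\Big),\qquad \hat U(t)=\frac{\int_{-\infty}^0w_t(x)\,dx}{\int_{-\infty}^\infty w_t(x)\,dx}.$$

For $\alpha\in(0,1)$, report

$$I=\{t:\alpha/2\le\hat U(t)\le1-\alpha/2\},\tag{3}$$

or $[0,1]$ if $\hat\sigma=0$. Apart from the floor $\eta$, this is the randomized Gaussian pivot of Tian & Taylor (2018). The normalized weights form an exponential family in $t$, so $\hat U$ decreases and $I$ is an interval.

Since $\eta\le p_k+\eta\le2$, each tail of the normalized weight is at most $2/\eta$ times the corresponding Gaussian tail. Hence, whenever $\hat\sigma>0$,

$$I\subseteq\Big[\hat\mu_k\pm\hat\sigma\sqrt{2(\Lambda+\log(2/\alpha))/m}\Big].$$

The interval uses one column of $\hat\Sigma$. For early stopping, (1) shows that it uses only checkpoints that were actually trained.

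## 3 Approximation and Coverage Guarantees

Informally, a circuit of bounded depth cannot tell jittered validation errors from Gaussian ones. Formally, for a sufficiently large absolute constant $C_*$, put

$$\rho_r=\frac{(C_*\Lambda)^{2r-1/2}}{\varepsilon^2\sqrt m}.$$

**Theorem 1 (Central limit theorem at bounded depth).** *Let the loss vectors be i.i.d. in $[0,1]^K$ with any covariance. Let $r,s\ge1$ and $0<\varepsilon\le1$.*

*(i) Every $A\in\mathcal A(r,s)$ satisfies*
$$\big|\mathbb P(S+\varepsilon\xi\in A)-\mathbb P(Z+\varepsilon\xi\in A)\big|\le\rho_r.$$

*(ii) If $\rho_{r+1}\le1$, the same difference is at most*
$$\rho_{r+1}\big\{\mathbb P(Z+\varepsilon\xi\in A)+\eta\big\}.$$

*(iii) With probability at least $1-\eta$ over the data, (i) and (ii) hold for all $A\in\mathcal A(r,s)$ at once with the conditional law of $S^*$ in place of the law of $S$.*

For fixed $r$ and $\varepsilon$, part (i) allows $\log(Ks)=o(m^{1/(4r-1)})$. Through (2), it approximates the probability that the jittered sample falls in its own chosen region. Since $s$ is only an upper bound on size, part (ii) reaches events of probability $\exp(-o(m^{1/(4r+3)}))$.

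A *min–max statistic* of depth $r$ and size $s$ is built from terms $y_a+b$, with arbitrary constants $b$, by at most $r$ layers of maxima and minima. It uses at most $s$ terms and operations in total, and coordinates may be reused.

**Theorem 2 (Min–max statistics without jitter).** *Let the loss vectors be i.i.d. in $[0,1]^K$ with $\Sigma\succeq\sigma_*^2I_K$ for some $\sigma_*>0$. Let $T$ be a min–max statistic of depth $r$ and size $s$. For an absolute constant $C$, the variable $T(Z)$ has a density bounded by $(C\Lambda)^{r-1/2}/\sigma_*$, and*

$$\sup_u\big|\mathbb P(T(S)\le u)-\mathbb P(T(Z)\le u)\big|\le\frac{(C\Lambda)^{4r-3/2}\log m}{\sigma_*^4\sqrt m}.$$

**Theorem 3 (Coverage given the selection).** *Let the loss vectors be i.i.d. in $[0,1]^K$ with $\min_k\Sigma_{kk}\ge\sigma_0^2>0$. For every depth-$r$ rule and every $k$, the interval (3) satisfies*

$$\big|\mathbb P(\hat k=k,\ \mu_k\in I)-(1-\alpha)\mathbb P(\hat k=k)\big|\le C\rho_{r+1}^{1/3}\,\mathbb P(\hat k=k)+C\eta,$$

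*where $C$ depends only on $\sigma_0$. Consequently,*

$$\big|\mathbb P(\mu_{\hat k}\in I)-(1-\alpha)\big|\le C\rho_{r+1}^{1/3}+C/m.$$

*For the softmax rule, both bounds hold with $\rho_1$ in place of $\rho_{r+1}$.*

When $\rho_{r+1}\to0$, coverage given $\hat k=k$ therefore tends to $1-\alpha$ for every outcome whose probability is of larger order than $\eta$. For early stopping the condition is $\log^{15}(Km)=o(\varepsilon^4m)$. With $K$ polynomial in $m$, it permits $\varepsilon=m^{-1/5}$, so with high probability every score moves by a vanishing fraction of a standard error. For the softmax rule with $s=1$, the condition is $\log^3(Km)=o(\varepsilon^4m)$.

**How the proofs handle the chosen region.** They treat the choice as part of the event and study $F(x)=\mathbb P(x+\varepsilon\xi\in A)$.

1. Two independent copies of the jitter turn the event into a Boolean circuit whose input bits choose between the copies. Its Fourier coefficients bound the derivatives of $F$.
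2. Applying this bound to a union of many independent copies of the event makes it proportional to $F+\eta$.
3. Replacing loss vectors by Gaussian vectors one at a time then changes the expectation of $F+\eta$ by small relative amounts.
4. The same derivative bounds control the pivot and its sensitivity to the estimated covariance.

**Scope.** In Theorem 1 the region may be chosen through the jittered scores, but not through other features of the sample. Theorem 3 also allows dependence on $\hat\Sigma$, for the interval (3). Its target is the checkpoint selected with randomization, so it does not replace the Bootstrap-Zoom guarantee for the exact minimizer. We assume that $p_k$ is evaluated exactly, leave constants unspecified, and report no experiments.

## 4 Where the Approximation Fails

Each additional layer can magnify the skewness of the losses by a logarithmic factor.

**Theorem 4 (The exponent must grow with depth).** *There are absolute constants $c,\lambda_0>0$ with the following property. For $r\ge1$ and $\lambda_0\le\lambda\le m^{1/3}$, there are $K,s\le e^{3r\lambda}$ and $A\in\mathcal A(r,s)$ such that, when all loss entries are independent $\mathrm{Bernoulli}(1/3)$ variables,*

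$$\big|\mathbb P(S+\xi\in A)-\mathbb P(Z+\xi\in A)\big|\ge c\min\Big\{1,\frac{(\lambda/2)^{r+1/2}}{\sqrt m}\Big\}.$$

Take $\varepsilon=1$. At fixed depth, approximation holds for $\Lambda=o(m^{1/(4r-1)})$ and can fail when $\Lambda$ has order $m^{1/(2r+1)}$. These thresholds agree at $r=1$.

The two theorems also determine the order of the largest admissible depth when $\Lambda\le\log^2m$. Approximation holds for $r\le\log m/(9\log\log m)$. Taking $\lambda=2\log m$ shows that it can fail at $r=\lceil\log m/(2\log\log m)\rceil$.

Neither the jitter nor the eigenvalue condition can simply be dropped. For a Bernoulli loss, one narrow test distinguishes the finite support of $S_1$ from a Gaussian law. If a second checkpoint has the complementary loss, then $S_2=-S_1$. The statistic $\max_i\min(y_1-a_i,\,y_2+b_i)$ is then positive exactly when $y_1$ lies in one of the intervals $(a_i,b_i)$. Tiny intervals around the $m+1$ support points give probability one under $S$ and probability near zero under $Z$.

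## 5 Related Work and Discussion

Gaussian approximation with logarithmic dependence on dimension covers rectangles and certain convex sets (Chernozhukov et al., 2013; 2017; 2022). With nondegenerate covariance, rates near $m^{-1/2}$ are known for rectangles (Kuchibhotla & Rinaldo, 2020; Lopes, 2022; Chernozhukov et al., 2023), and Theorem 2 uses the smoothing induction of the first two papers. The exponent $3/2$ at depth one appears in Fang & Koike (2021) and Chernozhukov et al. (2023). Our reduction from three derivatives to two parallels the Stein-kernel arguments in this literature.

The closest nonconvex results concern maximizers (Imaizumi & Otsu, 2020; Belloni et al., 2024) and two-layer min–max statistics (Belloni et al., 2018; Peccati & Turchi, 2023). To our knowledge, Theorem 1 is the first central limit theorem that is uniform over bounded-depth events under arbitrary dependence between coordinates.

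Our main external input is the Fourier bound of Tal (2017), which builds on Håstad's switching lemmas. Chattopadhyay et al. (2019) and Raz & Tal (2022) combine that bound with many small random steps to compare a distribution with independent uniform bits. We borrow this idea for a comparison in which both laws may be strongly dependent. The two-copy embedding is standard (Blais et al., 2010; Feng et al., 2026). Theorem 4 adapts the amplification circuits of O'Donnell & Wimmer (2007) and Amano (2009).

Conditional inference is exact in Gaussian models (Lee et al., 2016; Andrews et al., 2024). Asymptotic versions treat affine selection events (Tian & Taylor, 2017), randomized selection in fixed dimension (Tian & Taylor, 2018; Bakshi et al., 2026), and black-box rules under an assumed Gaussian limit and a smoothness condition (Liu et al., 2023). Theorem 3 derives the approximation and the smoothness from the rule's depth, and allows $K$ to exceed any power of $m$.

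**Discussion.** We have not determined the exact exponent of $\Lambda$ for $r\ge2$. It lies between $r+1/2$ and $2r-1/2$. We also do not know whether jitter between $m^{-1/2}$ and $m^{-1/4}$ suffices at every fixed depth.

## A Proofs

Appendices A.1 and A.2 prove two lemmas. Appendices A.3 to A.6 prove Theorems 1 to 4 in order.

### A.1 Notation and derivative bounds

Write $X_i=L_i-\mu$, and let $X$ be a generic copy. Then $\|X\|_\infty\le1$ and $|\Sigma_{ab}|\le1$. The norm $\|\nabla^jf\|_1$ sums the absolute partial derivatives over all ordered $j$-tuples of coordinates. Constants $C$ may change between occurrences and are absolute except in Appendix A.5.

For $g:\{-1,1\}^K\to\{0,1\}$ and a set $J$ of coordinates, write $\hat g(J)=\mathbb E_\omega[g(\omega)\prod_{a\in J}\omega_a]$, with $\omega$ uniform.

**Fourier bound** (Tal, 2017; see also Raz & Tal, 2022). *If $g$ is computed from literals by an AND/OR circuit of depth at most $r$ with at most $n$ gates, then for every $j\ge1$,*

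$$\sum_{|J|=j}|\hat g(J)|\le C^{rj}(\log2n)^{(r-1)j}.\tag{4}$$

**Lemma 5 (Derivatives).** *There is an absolute $C_0\ge1$ such that the following holds for every $\varepsilon>0$. Put $\kappa_r=(C_0\Lambda)^{r-1/2}/\varepsilon$. For $A\in\mathcal A(r,s)$, the function $F(x)=\mathbb P(x+\varepsilon\xi\in A)$ satisfies*

$$\|\nabla^jF(x)\|_1\le\kappa_r^j,\qquad \|\nabla^jF(x)\|_1\le\kappa_{r+1}^j\big(F(x)+\eta\big),\qquad 1\le j\le4.$$

*Proof. Step 1. Derivatives are Hermite coefficients.* Fix $x$ and put $f(z)=\mathbf 1\{x+\varepsilon z\in A\}$. Let $\nu$ be a multi-index of order $j$ with support $J$. Differentiating the Gaussian density gives

$$\partial^\nu F(x)=\varepsilon^{-j}\,\mathbb E[f(\xi)H_\nu(\xi)],\qquad H_\nu(z)=\prod_{a\in J}H_{\nu_a}(z_a),\tag{5}$$

where the factors are probabilists' Hermite polynomials. Each factor has Gaussian mean zero, and $|H_\nu(z)|\le C(1+\|z\|_\infty)^j$.

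*Step 2. Two copies of the jitter give a Boolean circuit.* Let $\xi^+,\xi^-$ be independent copies of $\xi$, and put $g(\omega)=f\big((\xi_a^{\omega_a})_a\big)$. With both copies fixed, a narrow test is a constant or a literal in $\omega$.

A wide test depends on at most $\log_2s$ signs. It is therefore both an OR of at most $s$ ANDs of literals and an AND of at most $s$ ORs of literals. For each parent gate, use the form whose top gate has the parent's type, and merge the two. Thus $g$ has depth at most $r$ and at most $3s^2$ gates.

*Step 3. Hermite coefficients are averages of Fourier coefficients.* We claim that

$$\mathbb E[f(\xi)H_\nu(\xi)]=2^{|J|}\,\mathbb E[\hat g(J)H_\nu(\xi^+)].$$

Expand $\hat g(J)$ as an average over $\omega$. If $\omega_a=-1$ for some $a\in J$, then $g(\omega)$ does not involve $\xi_a^+$, so the term has mean zero. The remaining $\omega$ form a fraction $2^{-|J|}$, and each contributes $\mathbb E[f(\xi)H_\nu(\xi)]$.

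*Step 4. The first bound holds.* Each $J$ with $1\le|J|\le j$ is the support of at most $4^4$ ordered $j$-tuples. Also $\mathbb E(1+\|\xi\|_\infty)^j\le C(\log2K)^{j/2}$. Summing (5) and applying (4) inside the expectation gives

$$\|\nabla^jF(x)\|_1\le\Big(C^r(\log2Ks)^{r-1/2}/\varepsilon\Big)^j.\tag{6}$$

*Step 5. Independent copies make the bound relative.* Put $N=\lceil1/(2F(x)+2\eta)\rceil\le e^\Lambda$. Consider the region in $\mathbb R^{NK}$ where at least one of $N$ blocks lies in $A$. It has depth at most $r+1$ and size at most $Ns+1$. Its smoothed indicator is $1-\prod_{i\le N}(1-F(x^{(i)}))$.

At $(x,\dots,x)$, the derivatives of order $j$ taken within a single block have total absolute value

$$N(1-F(x))^{N-1}\|\nabla^jF(x)\|_1\ge\frac{\|\nabla^jF(x)\|_1}{4(F(x)+\eta)},$$

because $(N-1)F(x)\le1/2$. Apply (6) to the larger region and use $\log(2NK(Ns+1))\le5\Lambda$. Taking $C_0$ large gives both claims. ∎

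### A.2 Comparison for regular functions

Call a smooth function $q:\mathbb R^K\to[\eta,4]$ *$\kappa$-regular* if $\|\nabla^jq\|_1\le\kappa^jq$ everywhere for $1\le j\le4$. In particular, $\log q$ is then $\kappa$-Lipschitz for $\|\cdot\|_\infty$.

**Lemma 6 (Relative comparison).** *Let $q$ be $\kappa$-regular with $\kappa\ge1$, and put $\delta=\kappa^2\sqrt{\Lambda/m}$. If $\delta\le1$, then*

$$|\log\mathbb Eq(S)-\log\mathbb Eq(Z)|\le C\delta.$$

*For any $Z'\sim N(0,\Sigma')$, whatever the value of $\delta$,*

$$|\log\mathbb Eq(Z')-\log\mathbb Eq(Z)|\le\tfrac12\kappa^2\max_{a,b}|\Sigma'_{ab}-\Sigma_{ab}|.$$

*Proof. Step 1. The Gaussian comparison holds.* For $Z_t\sim N(0,(1-t)\Sigma+t\Sigma')$,

$$\frac d{dt}\mathbb Eq(Z_t)=\tfrac12\langle\Sigma'-\Sigma,\mathbb E\nabla^2q(Z_t)\rangle.$$

Use regularity, divide by $\mathbb Eq(Z_t)$ and integrate.

*Step 2. One replacement leaves a third-moment term.* Let $G_1,\dots,G_m$ be independent $N(0,\Sigma)$ vectors, independent of the data. Put

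$$W_i=\frac1{\sqrt m}\Big(\sum_{l<i}G_l+\sum_{l>i}X_l\Big),\qquad b_i=\mathbb Eq(W_i).$$

Define $a_0,\dots,a_m$ by $a_{i-1}=\mathbb Eq(W_i+X_i/\sqrt m)$ and $a_i=\mathbb Eq(W_i+G_i/\sqrt m)$. These definitions are consistent, with $a_0=\mathbb Eq(S)$ and $a_m=\mathbb Eq(Z)$.

The function $u(t)=\mathbb Eq(W_i+\sqrt t\,G_i)$ satisfies $|u'|\le\kappa^2u/2$ and $|u''|\le\kappa^4u/4$, by the heat equation. Since $\kappa\le\kappa^2\le\sqrt m$, both $a_{i-1}$ and $a_i$ lie within a factor $e$ of $b_i$.

Expand $u$ to first order in $t$, and $q(W_i+X_i/\sqrt m)$ to third order in $X_i$. The linear term in $X_i$ has mean zero and the covariance terms cancel. Therefore

$$|a_{i-1}-a_i|\le m^{-3/2}|R_i|+C\kappa^4m^{-2}b_i,\qquad R_i=\langle\mathbb EX^{\otimes3},\mathbb E\nabla^3q(W_i)\rangle.$$

*Step 3. Integration by parts removes one derivative.* For $i\ge2$, write $W_i=W'+\theta G$ in law, where $\theta^2=(i-1)/m$ and $G\sim N(0,\Sigma)$ is independent of $W'$. Extend $G$ to a centered Gaussian vector $(G,(N_{ab})_{a,b})$, independent of $W'$, with the covariance of $(X,(X_aX_b)_{a,b})$. Then $\operatorname{Var}N_{ab}\le1$ and $\operatorname{Cov}(N_{ab},G_c)=\mathbb E[X_aX_bX_c]$. Gaussian integration by parts gives

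$$\theta R_i=\sum_{a,b}\mathbb E\big[N_{ab}\,\partial_{ab}q(W'+\theta G)\big].$$

Let $M=\max_{a,b}|N_{ab}|$. A union bound gives $\mathbb E(M-3\sqrt\Lambda)_+\le K^2e^{-9\Lambda/2}\le\eta$. Since $\eta\le q\le4$,

$$\theta|R_i|\le\kappa^2\,\mathbb E[Mq(W'+\theta G)]\le\kappa^2(3\sqrt\Lambda+4)\,b_i.$$

*Step 4. The relative changes sum to $C\delta$.* Use $|R_1|\le\kappa^3b_1$ and $\sum_{i=2}^m\sqrt{m/(i-1)}\le2m$. Then

$$|\log a_0-\log a_m|\le e\sum_i\frac{|a_{i-1}-a_i|}{b_i}\le C\Big(\delta+\frac{\kappa^3}{m^{3/2}}+\frac{\kappa^4}m\Big)\le C\delta.\qquad∎$$

### A.3 Proof of Theorem 1

By Lemma 5, $1+F$ is $\kappa_r$-regular and $\eta+F$ is $\kappa_{r+1}$-regular. Taking $C_*$ large makes $\rho_r$ exceed any prescribed absolute multiple of $\kappa_r^2\sqrt{\Lambda/m}$, for all $r$ at once. Part (i) is trivial when $\rho_r>1$. Otherwise it follows from Lemma 6 with $q=1+F$. Part (ii) follows with $q=\eta+F$.

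Hoeffding's inequality for the averages of $X_a$ and $X_aX_b$, with a union bound, gives an event $\Omega$ of probability at least $1-\eta$ on which

$$\|S\|_\infty\le C\sqrt\Lambda,\qquad \max_{a,b}|\hat\Sigma_{ab}-\Sigma_{ab}|\le C\sqrt{\Lambda/m}.\tag{7}$$

This event does not depend on $A$. The second bound of Lemma 6, with $\Sigma'=\hat\Sigma$ and the same two choices of $q$, proves (iii). ∎

### A.4 Proof of Theorem 2

Put $\kappa=(C_0\Lambda)^{r-1/2}/\sigma_*\ge1$ and $V_n=X_1+\dots+X_n$. Let $\Gamma_t\sim N(0,t\Sigma)$ be independent of the data. For $1\le n\le m$, define

$$D_n=\sup_T\big|\mathbb P(T(V_n)>0)-\mathbb P(T(\Gamma_n)>0)\big|,\qquad D=\max_{n\le m}\sqrt n\,D_n,$$

with the supremum over min–max statistics of depth $r$ and size $s$. This class is closed under adding constants and under $T\mapsto\sqrt m\,T(\cdot/\sqrt m)$. For the approximation bound it therefore suffices to show that $D\le C\kappa^4\sqrt\Lambda\log m$. Every such $T$ is 1-Lipschitz for $\|\cdot\|_\infty$ and satisfies $T(x+u\mathbf 1)=T(x)+u$.

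*Step 1. The Gaussian statistic has bounded density.* The region $\{T>0\}$ lies in $\mathcal A(r,s)$. In law, $\Gamma_t$ is $\sigma_*\sqrt t\,\xi$ plus an independent Gaussian vector. By Lemma 5, $F_t(x)=\mathbb P(T(x+\Gamma_t)>0)$ satisfies $\|\nabla^jF_t\|_1\le(\kappa/\sqrt t)^j$ for $1\le j\le4$.

Differentiating along $\mathbf 1$ shows that $T(\Gamma_t)$ has density at most $\kappa/\sqrt t$. At $t=1$ this is the density claim. It also gives

$$\mathbb P(|T(V_n)|\le h)\le2h\kappa/\sqrt n+2D_n.\tag{8}$$

*Step 2. The derivatives are negligible away from the boundary.* If $|T(x)|>5\sqrt{t\Lambda}$, a union bound over the coordinates of $\Gamma_t$ gives $\min(F_t(x),1-F_t(x))\le e^{-8\Lambda}$. Apply the Cauchy–Schwarz inequality in (5), to the indicator or its complement. Each derivative of order $j\le4$ is then at most $C(\sigma_*\sqrt t)^{-j}e^{-4\Lambda}$, and there are at most $K^4$ of them. Hence, for all $x$,

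$$\|\nabla^jF_t(x)\|_1\le C(\kappa/\sqrt t)^j\big(\mathbf 1\{|T(x)|\le5\sqrt{t\Lambda}\}+1/m\big).$$

*Step 3. Replacement bounds the smoothed error.* Let $t\ge\kappa^2$. Expand $F_t(x+X)$ to second order in $X$, and $F_{t+1}(x)$ to first order in time. The covariance terms cancel, so Step 2 gives

$$|\mathbb EF_t(x+X)-F_{t+1}(x)|\le C\kappa^3t^{-3/2}\big(\mathbf 1\{|T(x)|\le C\sqrt{t\Lambda}\}+1/m\big).$$

For $b\ge\kappa^2$, with $X$ independent of the partial sums and $V_0=0$,

$$\mathbb EF_b(V_n)-F_{b+n}(0)=\sum_{i=0}^{n-1}\mathbb E\big[F_{b+i}(V_{n-1-i}+X)-F_{b+i+1}(V_{n-1-i})\big].$$

When $n-1-i\ge n/2$, (8) bounds the $i$th term by

$$C\kappa^3(b+i)^{-3/2}\big(\kappa\sqrt{(b+i)\Lambda}+D\big)/\sqrt n.$$

The other terms have $b+i\ge n/2$ and contribute at most $C\kappa^3/\sqrt n$ in total. Thus

$$\sqrt n\,|\mathbb EF_b(V_n)-F_{b+n}(0)|\le C\kappa^4\sqrt\Lambda\log m+C\kappa^3b^{-1/2}D.\tag{9}$$

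*Step 4. Removing the smoothing closes the bound.* Put $h=5\sqrt{b\Lambda}$. Adding $\Gamma_b$ changes $T$ by at most $h$, except with probability at most $1/m$. Apply (9) to $T+h$ and $T-h$, and use the density bound for $T(\Gamma_n)$. This gives

$$\sqrt n\,D_n\le C\kappa^4\sqrt\Lambda\log m+C\kappa^3b^{-1/2}D+C\kappa\sqrt{b\Lambda}.$$

Take $b$ to be a large absolute multiple of $\kappa^6$, so that the middle term is at most $D/2$. Maximize over $n$ and rearrange, using $D\le\sqrt m<\infty$. ∎

### A.5 Proof of Theorem 3

Constants now depend on $\sigma_0$. Fix $k$ and put $q(y)=p_k(\sqrt m\,\mu+y)+\eta$. For a depth-$r$ rule, Lemma 5 shows that $q$ is $\kappa$-regular with $\kappa=\kappa_{r+1}$. For the softmax rule, the numerator and the denominator of $p_k$ each satisfy $\|\nabla^jf\|_1=(\sqrt\Lambda/\varepsilon)^jf$. The quotient rule then gives regularity with $\kappa=C\sqrt\Lambda/\varepsilon$.

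In both cases $\kappa\ge\sqrt\Lambda$. It suffices to prove the bound with $\delta=\kappa^2\sqrt{\Lambda/m}$ in place of $\rho_{r+1}$ or $\rho_1$. We may assume that $\delta$ is below a small constant, since the bound is otherwise trivial.

*Step 1. The population pivot is uniform in the Gaussian model.* Put $\sigma^2=\Sigma_{kk}$ and $c=\Sigma_{\cdot k}/\sigma^2$, so that $\|c\|_\infty\le C$. Let $\pi(y,\cdot)$ be the probability density

$$\pi(y,u)\propto q\big(y+(u-y_k)c\big)\,e^{-u^2/(2\sigma^2)},\qquad\text{and put}\quad U(y)=\int_{-\infty}^{y_k}\pi(y,u)\,du.$$

The residual $Z-Z_kc$ is independent of $Z_k$. Under the law of $Z$ reweighted by $q$, the conditional density of $Z_k$ given this residual is therefore $\pi(Z,\cdot)$. Hence

$$\mathbb E[q(Z)\mathbf 1\{U(Z)\le v\}]=v\,\mathbb Eq(Z),\qquad0\le v\le1.\tag{10}$$

*Step 2. The pivot satisfies $\|\nabla^jU\|_1\le C\kappa^j$ for $1\le j\le4$.* The linear map $(y,u)\mapsto y+(u-y_k)c$ has absolute row sums at most $C$. Composing with it multiplies $\|\nabla^j\cdot\|_1$ by at most $C^j$. The normalizing integral of $\pi$ inherits the relative derivative bounds of its integrand. The product and quotient rules give

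$$\|\nabla_y^i\partial_u^l\pi\|_1\le C\kappa^i(\kappa+|u|)^l\,\pi,\qquad i+l\le4.$$

We next show that $(\kappa+|u|)^l\pi\le C\kappa^{l+1}$. Fix a large constant $C_1$. If $|u|\le C_1\kappa$, then $\log\pi(y,\cdot)$ is $C\kappa$-Lipschitz within distance $1/\kappa$ of $u$. Since $\pi$ integrates to one, $\pi(y,u)\le C\kappa$. If $|u|>C_1\kappa$, regularity and $\sigma\le1$ give

$$\pi(y,u)\le\pi(y,0)\,e^{\kappa\|c\|_\infty|u|-u^2/2}\le C\kappa e^{-u^2/4}.$$

The claimed bound follows in both cases.

Now write $U(y)=H(y,y_k)$ with $H(y,v)=\int_{-\infty}^v\pi(y,u)\,du$. Derivatives of $H$ of order $j$ in $y$ alone have norm at most $C\kappa^j$. Any other derivative of order $j$ has the form $\nabla_y^i\partial_u^l\pi(y,v)$ with $i+l+1=j$, and obeys the same bound. The chain rule completes the step.

*Step 3. The pivot is nearly uniform for the actual losses.* Put $\tau=\delta^{1/3}$. Let $\psi:\mathbb R\to[0,1]$ be smooth with $|\psi^{(j)}|\le C\tau^{-j}$ for $j\le4$. By Step 2, $q\,(1+\psi(U))$ is $(C\kappa/\tau)$-regular. Apply Lemma 6 to this function and to $q$, and subtract:

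$$\big|\mathbb E[q(S)\psi(U(S))]-\mathbb E[q(Z)\psi(U(Z))]\big|\le C\delta\tau^{-2}\,\mathbb Eq(Z).$$

Bound $\mathbf 1\{\cdot\le v\}$ above and below by such functions with transition width $\tau$. With (10) and Lemma 6 for $q$, this gives

$$\sup_{0\le v\le1}\big|\mathbb E[q(S)\mathbf 1\{U(S)\le v\}]-v\,\mathbb Eq(S)\big|\le C\delta^{1/3}\,\mathbb Eq(S).\tag{11}$$

*Step 4. Estimating the covariance moves the pivot by at most $C\delta$.* Work on the event $\Omega$ of (7). Since $\delta$ is small, $\hat\sigma\ge\sigma_0/2$ and

$$\|\hat c-c\|_\infty+|\hat\sigma^{-2}-\sigma^{-2}|\le C\sqrt{\Lambda/m}.$$

Both $\hat U(\mu_k)$ and $U(S)$ are the mass of $\{x\le0\}$ under a normalized weight. The two weights are

$$q(S+x\hat c)\,e^{-(S_k+x)^2/(2\hat\sigma^2)}\qquad\text{and}\qquad q(S+xc)\,e^{-(S_k+x)^2/(2\sigma^2)}.$$

Where $|S_k+x|\le2\sqrt\Lambda$, we have $|x|\le C\sqrt\Lambda$. There the logarithms of the weights differ by at most $C(\kappa\sqrt\Lambda+\Lambda)\sqrt{\Lambda/m}\le C\delta$.

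Outside this range each normalized weight has mass at most $4e^{-8\Lambda}/\eta\le\eta$, because $\eta\le q\le2$ and $\sigma,\hat\sigma\le1/2$. Since $\eta\le\delta$, it follows that $|\hat U(\mu_k)-U(S)|\le C\delta$ on $\Omega$.

*Step 5. The coverage bounds follow.* For fixed $k$, the interval built for $k$ depends only on the data. Call it $I_k$. Then

$$\mathbb P(\hat k=k,\ \mu_k\in I)=\mathbb E[(q(S)-\eta)\mathbf 1\{\mu_k\in I_k\}],\qquad\mathbb Eq(S)=\mathbb P(\hat k=k)+\eta.$$

Dropping $\eta$ and restricting to $\Omega$ cost $O(\eta)$. By Step 4, the remaining expectation lies between those obtained by requiring $U(S)$ to fall in $[\alpha/2,1-\alpha/2]$ shrunk or enlarged by $C\delta$. Now (11) gives the first bound of the theorem. Summing over $k$ and using $K\eta\le1/m$ gives the second. ∎

### A.6 Proof of Theorem 4

We build regions $A_0,\dots,A_r$. Write $q_i$ for the probability of $A_i$ under $Z+\xi$ and $q_i'$ for its probability under $S+\xi$. Put $\Delta_i=|\log(q_i'/q_i)|$.

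*Step 1. One coordinate shows a small relative error.* We use Cramér's theorem (Petrov, 1975, Chapter VIII). Let $W$ be the standardized sum of $m$ i.i.d. variables with skewness $\gamma$ and a moment generating function that is finite near zero, and let $\bar\Phi$ be the standard Gaussian tail. Uniformly for $0\le x\le2m^{1/6}$,

$$\log\frac{\mathbb P(W>x)}{\bar\Phi(x)}=\frac{\gamma x^3}{6\sqrt m}+O\Big(\frac{x^4}m+\frac{1+x}{\sqrt m}\Big).$$

The variable $(S_1+\xi_1)/\sqrt{11/9}$ has this form. Each summand is a centered $\mathrm{Bernoulli}(1/3)$ variable plus an independent standard Gaussian, so $\gamma>0$.

Choose $x$ with $\bar\Phi(x)=e^{-\lambda}$, and let $A_0=\{y_1>x\sqrt{11/9}\}$. For large $\lambda_0$ we have $\sqrt\lambda\le x\le\sqrt{2\lambda}$, and the first term dominates. Thus $q_0=e^{-\lambda}$ and $\Delta_0\ge c_1\lambda^{3/2}/\sqrt m$ for an absolute $c_1>0$.

*Step 2. Each layer has controlled size.* Put $a(q)=-\log(1-q)$. Let $\lambda_i=\lambda$ for $1\le i<r$, and let $\lambda_r=1$. Define $A_i$ as the event that none of $N_i=\lceil\lambda_i/a(q_{i-1})\rceil$ copies of $A_{i-1}$ occurs, where the copies use disjoint coordinates. The coordinates are independent under both laws, so

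$$-\log q_i=N_i\,a(q_{i-1}),\qquad-\log q_i'=N_i\,a(q'_{i-1}).$$

By induction, $\lambda_i\le-\log q_i\le\lambda_i+1$ and $N_i\le\lambda e^{\lambda+1}+1\le e^{2\lambda}$. Moving negations into the tests shows that $A_r$ has depth at most $r$. Its size and its number of coordinates are at most $(r+1)e^{2r\lambda}\le e^{3r\lambda}$.

*Step 3. Each layer magnifies the error.* Because $a(q)/q$ increases, $|a(q')/a(q)-1|\ge|q'/q-1|$ for all $q,q'\in(0,1)$. Hence

$$\Delta_i\ge\lambda_i\big(1-e^{-\Delta_{i-1}}\big)\ge\tfrac12\lambda_i\min\{1,\Delta_{i-1}\}.$$

Since $\lambda\ge2$, iteration gives $\Delta_r\ge\frac12\min\{1,(\lambda/2)^{r-1}\Delta_0\}$. Finally, $q_r\ge e^{-2}$, so

$$|q_r'-q_r|\ge e^{-2}\big(1-e^{-\Delta_r}\big)\ge c\min\Big\{1,\frac{(\lambda/2)^{r+1/2}}{\sqrt m}\Big\}.\qquad∎$$
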